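\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[numbers]{natbib}

\theoremstyle{definition}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newenvironment{pf}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.6em}{0.6em}\medskip}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{Fictitious Play as a Scaling Limit of No-regret Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Viossat and Zapechelnyuk proved that, under potential based no-regret
dynamics, the limit set of the beliefs is almost surely internally chain
transitive for continuous fictitious play. We give a short, self-contained proof.
It rescales the number of times each action has been played and observes that, in
the limit, only the counts of best replies can grow. The theory of perturbed
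differential inclusions is not needed.
\end{abstract}

\section{Introduction}

A player in a repeated game has \emph{no regret} if, in the long run, she earns at
least what any fixed action would have earned against the observed moves of her
opponent. Strategies with this guarantee go back to \citet{Hannan57}.
\citet{Hart01} derive a large family of them from convex potentials; its best known
member is regret matching \citep{Hart00}.

The guarantee alone says little about which actions are played.
\citet[Theorem 1]{VZ13} obtained much more for potential based strategies in
two-player games: the limit set of the empirical frequencies is almost surely
\emph{internally chain transitive} for continuous fictitious play. Convergence
results for zero-sum, dominance solvable and weighted potential games follow from
this one theorem.

Their proof first shows that the players choose approximate best replies. It then
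converts errors in payoffs into errors in the graph of the best-reply
correspondence, checks that the interpolated process is a perturbed solution of a
differential inclusion, and appeals to Theorem 3.6 of \citet{BHS05}. Most of the
work lies in that theorem. Its proof identifies limit paths through weak limits of
their velocities, and then obtains chains from the translation flow on a space of
paths. The closely related result of \citet{Leslie06} on weakened fictitious play
relies on the same theory.

In this note we prove the theorem directly. The point is that continuous fictitious
play can be recognized from cumulative counts: \emph{the count of an action must
stand still while that action is not a best reply}. Standing still on an interval is
preserved by uniform limits. So there is no need to compare two notions of
perturbation or to pass to the limit in velocities. The chains are then read off the
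trajectory itself, along a geometric progression of times. The only tools are the
Arzel\`a--Ascoli theorem and the fact that a Lipschitz function of one variable is
absolutely continuous and differentiable almost everywhere.

The ingredients have precedents. Lemma \ref{lem:loss} is the observation of
\citet[Lemmata 1 and 2]{VZ13}, which we prove again. Studying a discrete process
through its limit paths is the plan of \citet{BHS05}, and of \citet{Harris98} and
\citet{Hofbauer06} for fictitious play. The argument by which we identify these
paths is borrowed from fluid limits of queues, where it serves to analyze maximum
weight scheduling \citep{Dai00,Shah12}. Cutting a long path into pieces of bounded
length is the usual way to build chains; see \citet[proof of Theorem 2.8]{Goebel26}
for a recent instance. Our contribution is the short proof that results from
combining them.

Section \ref{sec:prelim} defines the dynamics. Section \ref{sec:main} contains the
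theorem, its complete proof and some comments. The Appendix recalls why potential
based strategies have no regret; this fact is a hypothesis of the theorem, so the
proof does not depend on the Appendix.

\section{Preliminaries}\label{sec:prelim}

Two players $i=1,2$ have finite action sets $A_i$ and payoff functions $u_i$,
extended bilinearly to mixed actions. The opponent of $i$ is denoted by $-i$. Let
$X=\Delta(A_1)\times\Delta(A_2)$, with the sup norm. Pure actions are identified
with vertices of the simplices, so a pure action profile is a point of $X$.

In period $t=1,2,\ldots$ the players independently draw actions $a_i(t)$ from mixed
actions $q_i(t)$ that depend on past play. Write $a(t)=(a_1(t),a_2(t))$. The
\emph{beliefs} after period $t$, and the \emph{regret} of player $i$ for action
$k\in A_i$, are
\[
x(t)=\frac1t\sum_{\tau=1}^t a(\tau)\in X,\qquad
R_{i,k}(t)=\frac1t\sum_{\tau=1}^t\big[u_i(k,a_{-i}(\tau))-u_i(a(\tau))\big].
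\]
Let $R_i(t)=(R_{i,k}(t))_{k\in A_i}$ and $R_{i,\max}(t)=\max_k R_{i,k}(t)$. Player
$i$ uses a \emph{no-regret strategy} if, whatever her opponent's strategy, almost
surely
\begin{equation}\label{eq:nr}
\limsup_{t\to\infty}R_{i,\max}(t)\le 0 .
\end{equation}

A \emph{potential} is a twice differentiable convex function $P_i:\R^{A_i}\to\R$
such that:
\begin{description}
\item[(R1)] $P_i\ge0$, and $P_i=0$ on the nonpositive orthant $\R^{A_i}_-$;
\item[(R2)] $\nabla P_i\ge0$, and $\nabla P_i(v)\cdot v>0$ for $v\notin\R^{A_i}_-$;
\item[(R3)] $\nabla_kP_i(v)=0$ whenever $v\notin\R^{A_i}_-$ and $v_k\le0$.
\end{description}
Following \citep{VZ13}, the class $\mathcal R$ consists of the dynamics in which each
player $i$ uses a no-regret strategy of the following form, for some potential $P_i$
and some action $c_i\in A_i$:
\begin{description}
\item[(Q1)] if $R_{i,\max}(t)>0$, then $q_i(t+1)$ is proportional to
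$\nabla P_i(R_i(t))$;
\item[(Q2)] if $R_{i,\max}(t)\le0$, then $a_i(t+1)=c_i$.
\end{description}
By (R3) and (Q1), a player who regrets some action plays an action that she regrets.
That is, almost surely, for all $t$,
\begin{equation}\label{eq:better}
R_{i,\max}(t)>0\quad\Longrightarrow\quad R_{i,a_i(t+1)}(t)>0 .
\end{equation}
We shall use only \eqref{eq:nr}, \eqref{eq:better} and (Q2).

\section{No-regret dynamics and continuous fictitious play}\label{sec:main}

\subsection{Continuous fictitious play and chains}

The \emph{loss} of action $k\in A_i$ at $y\in X$ is
\[
\ell_{i,k}(y)=\max_{k'\in A_i}u_i(k',y_{-i})-u_i(k,y_{-i})\ \ge 0 .
\]
It is a Lipschitz function of $y$. The set of best-reply profiles to $y$ is
\[
BR(y)=\big\{b\in X \ \big|\ b_{i,k}=0 \text{ whenever } \ell_{i,k}(y)>0\big\}.
\]
A locally absolutely continuous path $y:(0,\infty)\to X$ is a solution of
\emph{continuous fictitious play} (CFP) if
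$\dot y(s)\in\frac1s\big(BR(y(s))-y(s)\big)$ for almost all $s$. In terms of the
cumulative play $Y(s)=s\,y(s)$, this reads
\begin{equation}\label{eq:cfp}
\dot Y(s)\in BR(y(s))\quad\text{for almost all } s .
\end{equation}

Let $L\subset X$, $\eps>0$ and $T>1$. An \emph{$(\eps,T)$-chain in $L$} from $p$ to
$p'$ consists of solutions $y^1,\ldots,y^m$ of CFP, with $m\ge1$, and times
$s_1,\ldots,s_m\ge T$ such that $y^j([1,s_j])\subset L$ for all $j$ and
\[
\|p-y^1(1)\|\le\eps,\qquad \|y^j(s_j)-y^{j+1}(1)\|\le\eps\ \ (j<m),\qquad
\|y^m(s_m)-p'\|\le\eps .
\]
A nonempty compact set $L$ is \emph{internally chain transitive} (ICT) if such a
chain exists for all $p,p'\in L$, $\eps>0$ and $T>1$.\footnote{This is the definition
of \citet[p.~337]{BHS05} for the best-reply dynamics $\dot y\in BR(y)-y$, whose time
variable is $\ln s$. It is the notion used in \citep{VZ13}.} The \emph{limit set of
the beliefs} is the set of accumulation points of $x(t)$ as $t\to\infty$.

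\begin{thm}[\citet{VZ13}]\label{thm:main}
Under any dynamics in class $\mathcal R$, with probability one, the limit set of the
beliefs is internally chain transitive for CFP.
\end{thm}

\subsection{Rescaled play is CFP}\label{sec:proof}

Fix a realization of play on which \eqref{eq:nr}, \eqref{eq:better} and (Q2) hold
for both players. Almost every realization qualifies, and from here on the argument
is deterministic. Let $L$ be the limit set of the beliefs; it is nonempty and
compact.

\begin{lem}\label{lem:loss}
The loss of the action played vanishes: $\ell_{i,a_i(t+1)}(x(t))\to0$ for $i=1,2$.
\end{lem}

\begin{pf}
Let $r(t)=t\,R_{i,a_i(t+1)}(t)$ be the cumulative regret for the action about to be
played. Playing an action does not change its cumulative regret. So if
$R_{i,\max}(t)>0$ for some $t$, then $r(t)>0$ by \eqref{eq:better}, hence
$R_{i,\max}(t+1)>0$, and by induction $r$ is positive from $t$ on. Otherwise $c_i$ is
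played in every period after the first, and $r$ is constant. In both cases $r$ is
bounded below. Since
\[
0\le \ell_{i,a_i(t+1)}(x(t))=R_{i,\max}(t)-r(t)/t,
\]
the claim follows from \eqref{eq:nr}.
\end{pf}

Now let the actions of period $\tau$ be played throughout the interval
$(\tau-1,\tau]$. That is, for real $t>0$ put $a(t)=a(\lceil t\rceil)$ and
$x(t)=\frac1t\int_0^t a$. At integer times these are the beliefs defined above, and
$\|x(t)-x(\tau)\|\le1/t$ for $t\in(\tau,\tau+1]$. Thus the limit set is still $L$,
and Lemma \ref{lem:loss} gives
\begin{equation}\label{eq:loss}
\ell_{i,a_i(t)}(x(t))\to0\quad\text{as the real variable $t$ tends to infinity.}
\end{equation}

\begin{lem}\label{lem:limit}
Every sequence of times $t_n\to\infty$ has a subsequence along which the paths
$s\mapsto x(t_ns)$ converge, uniformly on compact subsets of $(0,\infty)$, to a
solution of CFP with values in $L$.
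\end{lem}

\begin{pf}
Consider the rescaled counts
\[
Y^n(s)=\frac1{t_n}\int_0^{t_ns}a(t)\,dt=s\,x(t_ns).
\]
They vanish at $0$. Their difference quotients are averages of action profiles, so
they lie in $X$; in particular, each $Y^n$ is $1$-Lipschitz. By the Arzel\`a--Ascoli
theorem, a subsequence converges locally uniformly to a Lipschitz path $Y$, whose
difference quotients also lie in $X$. Along this subsequence,
$x(t_ns)\to y(s):=Y(s)/s$ uniformly on compact subsets of $(0,\infty)$. The path $y$
is locally Lipschitz, and $y(s)\in L$ because $t_ns\to\infty$.

It remains to check \eqref{eq:cfp}. At almost every $s>0$ the derivative $\dot Y(s)$
exists, and then it belongs to $X$. Fix such an $s$, and an action $k\in A_i$ with
$\ell_{i,k}(y(s))>0$. By continuity, there are $\delta>0$ and a compact interval
$J\subset(0,\infty)$, with $s$ in its interior, such that
$\ell_{i,k}(y(\cdot))\ge2\delta$ on $J$. For large $n$, uniform convergence gives
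\[
\ell_{i,k}(x(t))\ge\delta\quad\text{for all } t\in t_nJ .
\]
So by \eqref{eq:loss}, for large $n$, player $i$ never plays $k$ during $t_nJ$. This
means that $Y^n_{i,k}$ is constant on $J$. Its limit $Y_{i,k}$ is then constant on
$J$ too, and $\dot Y_{i,k}(s)=0$. Hence $\dot Y(s)\in BR(y(s))$.
\end{pf}

\begin{pf}[Proof of Theorem \ref{thm:main}]
Fix $p,p'\in L$, $\eps>0$ and $T>1$. There is a time $t^*$ such that, for every
$t\ge t^*$, some solution $y$ of CFP with values in $L$ satisfies
\begin{equation}\label{eq:close}
\|x(ts)-y(s)\|\le\eps/2\quad\text{for all } s\in[1,T^2].
\end{equation}
Indeed, a sequence of exceptional times tending to infinity would contradict
Lemma \ref{lem:limit}.

Choose $t\ge t^*$ with $\|x(t)-p\|\le\eps/2$, and then $t'\ge Tt$ with
$\|x(t')-p'\|\le\eps/2$. Let $m\ge1$ be the integer with $T^m\le t'/t<T^{m+1}$, and
let $\theta=(t'/t)^{1/m}$. Then $T\le\theta\le T^2$. For $j=1,\ldots,m$, let $y^j$ be
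the solution given by \eqref{eq:close} at time $t\theta^{j-1}$. It satisfies
\[
\|y^j(1)-x(t\theta^{j-1})\|\le\eps/2,\qquad \|y^j(\theta)-x(t\theta^{j})\|\le\eps/2 .
\]
Since $t\theta^m=t'$, the triangle inequality shows that $y^1,\ldots,y^m$, with
$s_1=\cdots=s_m=\theta$, form an $(\eps,T)$-chain in $L$ from $p$ to $p'$.
\end{pf}

\subsection{Comments}

\noindent{\bf (a)} The invariance of $L$ is immediate from Lemma \ref{lem:limit}.
Given $p\in L$, take $t_n\to\infty$ with $x(t_n)\to p$. The lemma yields a solution
$y:(0,\infty)\to L$ with $y(1)=p$. So Corollary 2 of \citep{VZ13}, that $L$ lies in
the maximal invariant set of CFP, requires no chains at all. Some authors ask that a
chain start exactly at $p$. To obtain one, follow this $y$ on $[1,T]$ and continue
with a chain from $y(T)$ to $p'$.

\medskip\noindent{\bf (b)} After Lemma \ref{lem:loss}, only \eqref{eq:loss} is used,
and even that may be weakened. Let $a:(0,\infty)\to X$ be any measurable path of
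mixed action profiles, let $x(t)=\frac1t\int_0^ta$, and let
$\lambda_i(t)=\sum_k a_{i,k}(t)\,\ell_{i,k}(x(t))$. Then the limit set of $x$ is ICT
as soon as losses vanish \emph{on average}:
\[
\frac1t\int_0^t\lambda_i\to0,\qquad i=1,2 .
\]
Only one step changes. In the proof of Lemma \ref{lem:limit} we now have
$a_{i,k}\le\lambda_i/\delta$ on $t_nJ$. So the nondecreasing function $Y^n_{i,k}$
grows over $J=[\alpha,\beta]$ by at most
$(\delta t_n)^{-1}\int_0^{\beta t_n}\lambda_i$, which tends to zero, and $Y_{i,k}$ is
again constant on $J$. This covers any process, in discrete or continuous time, in
which the players use mixed $\eps(t)$-best replies with $\eps(t)\to0$, such as those
of \citep[Section 5]{VZ13}. It also covers actions drawn at random from such replies,
as in \citep[Remark 6]{VZ13}: by the strong law for bounded martingale differences,
the realized losses then vanish on average almost surely.

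\medskip\noindent{\bf (c)} With more than two players, count action profiles instead
of actions. Thus $X$ becomes the simplex of correlated actions, $x(t)$ the empirical
distribution of profiles, and losses are computed against the joint play of the
opponents. Let $B(z)$ be the set of pure profiles in which every player has zero loss
at $z$. The same proof shows that the limit set of $x(t)$ is almost surely ICT for
$\dot z\in\frac1s\big(\Delta(B(z))-z\big)$. This is the convexification of the
correlated fictitious play of \citep[Section 3.4(i)]{VZ13}. We make no claim about
the non-convex inclusion considered there.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Potential based strategies have no regret}

Property \eqref{eq:nr} is part of the definition of $\mathcal R$, but it also follows
from the other requirements \citep[Theorem 3.3]{Hart01}. For completeness we give the
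standard argument, which goes back to \citet{Blackwell56}.

\begin{prop}
If $P_i$ is a potential and player $i$ follows \emph{(Q1)}, then \eqref{eq:nr} holds
almost surely against any strategy of her opponent.
\end{prop}

\begin{pf}
Write $P=P_i$, $R=R_i$ and $g(t)=\big(u_i(k,a_{-i}(t))-u_i(a(t))\big)_{k\in A_i}$.
Then $R(t+1)-R(t)=(g(t+1)-R(t))/(t+1)$. The vectors $g(t)$ and $R(t)$ stay in a fixed
cube, on which $\nabla P$ is uniformly continuous. Convexity and $P(0)=0$ give
$P(v)\le\nabla P(v)\cdot v$. Therefore
\begin{align*}
(t+1)P(R(t+1))&=(t+1)P(R(t))+\nabla P(R(t))\cdot\big(g(t+1)-R(t)\big)+o(1)\\
&\le tP(R(t))+\xi(t+1)+o(1),
\end{align*}
where $\xi(t+1)=\nabla P(R(t))\cdot g(t+1)$.

If $R_{i,\max}(t)\le0$, then $R(t)$ minimizes $P$, so $\xi(t+1)=0$. Otherwise
$\nabla P(R(t))$ is a multiple of $q_i(t+1)$, and
\[
q_i(t+1)\cdot g(t+1)=u_i\big(q_i(t+1),a_{-i}(t+1)\big)-u_i(a(t+1))
\]
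has mean zero given the past, because the players draw independently. The $\xi(t)$
are thus bounded martingale differences, and their averages tend to zero almost
surely. Summing the inequality above and dividing by $t$ gives $P(R(t))\to0$ almost
surely. Every accumulation point $v$ of $R(t)$ then minimizes $P$. So
$\nabla P(v)=0$, and $v\in\R^{A_i}_-$ by (R2).
\end{pf}

\begin{rem}
Only one continuous derivative of $P_i$ is used here, and none in Section
\ref{sec:proof}. The results therefore apply to
$P_i(v)=\sum_k\max(v_k,0)^{\gamma}$ for every $\gamma>1$. The case $\gamma=2$ is
regret matching.
\end{rem}

\end{document}
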